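# How smooth must the boundary be? The planar Dirichlet problem in ReLU$^\alpha$-Barron spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a bounded domain $\alpha$-regular if every boundary condition in the Barron space of shallow ReLU$^\alpha$-networks has a harmonic extension in the same space. We study how this property depends on the boundary in two dimensions. For $\alpha\geq1$, a $C^1$-domain is $\alpha$-regular if and only if $\alpha$ is not an integer and the boundary is locally the graph of a ReLU$^\alpha$-Barron function. For $0<\alpha<1$, a rougher activation requires a smoother boundary: all domains of class $C^{1+1/\alpha}$ are $\alpha$-regular, and this exponent cannot be lowered.

## 1. Introduction

Error estimates for neural PDE solvers often assume that the solution lies in a Barron space, i.e. that it is an infinitely wide shallow network with controlled weights. Regularity theory should deduce this assumption from the problem data. The data of the model problem

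$$\Delta u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega \tag{1.1}$$

are the function $g$ and the domain $\Omega$. This article concerns the role of the domain.

Let $\mathcal B_\alpha$ be the Barron space of the activation $\sigma_\alpha(t)=\max\{t,0\}^\alpha$. We call $\Omega$ **$\alpha$-regular** if the solution of (1.1) lies in $\mathcal B_\alpha(\Omega)$ for every $g\in\mathcal B_\alpha(\partial\Omega)$. The closed graph theorem then gives $\|u\|_{\mathcal B_\alpha(\Omega)}\leq C\|g\|_{\mathcal B_\alpha(\partial\Omega)}$.

Vaishampayan and Wojtowytsch [VW24] proved this type of regularity on half-spaces for $0<\alpha<1$, disproved it for integers, and left compact domains open. For ReLU, regularity fails on balls in dimension $d\geq3$ [EW20] and on rectangles, where solutions can still be approximated at logarithmic cost [Woj26]. Approximation results on the whole space and on cubes appear in [CLL21, CH25].

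Sets whose boundary is a Barron graph arise in classification [CPV23]. E and Wojtowytsch [EW20, Section 3.2] observed that ReLU-graphs allow re-entrant corners, which destroy regularity, and suggested that a smoother scale of spaces might describe boundaries better. We know of no bounded planar domain previously shown to be $\alpha$-regular for any $\alpha$.

In Schauder theory, the boundary should be as smooth as the data and the solution. This suggests two questions:

1. Is a domain $\alpha$-regular precisely when its boundary is itself a ReLU$^\alpha$-network?
2. How many classical derivatives of the boundary are needed for a given activation?

In the plane, the first answer is yes for all non-integer $\alpha>1$ and all $C^1$-domains (Theorem 3.3). For integer powers, no $C^1$-domain is regular (Theorem 3.4). The second answer is that the critical smoothness for non-integer $\alpha$ is

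$$1+\max\{\alpha,\,1/\alpha\}$$

(Corollary 3.5). The branch $1+1/\alpha$ has no counterpart in Schauder theory. It appears because the kink line of a single neuron may cross the boundary many times, and a crossing at a small angle $\theta$ creates a singularity of Barron norm about $\theta^\alpha$. Convex domains have at most two crossings per line, and for them any exponent above $1+\alpha$ suffices (Theorem 3.1).

Boundary straightening and partitions of unity are known to fail in ReLU-Barron space [EW22, Woj26]. We work in a smaller class which admits both: superpositions of homogeneous *point* singularities, up to a more regular remainder. Its holomorphic elements are relatives of fractional Cauchy transforms [HM06], and our chain rules borrow the idea of paralinearization [Bon81]. To bring the boundary data into this class, we estimate $\sigma_\alpha\circ f$ in one-dimensional Barron space.

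Section 2 develops these tools and Section 3 applies them to (1.1). Section 4 lists remaining questions. One longer proof is given in the appendix.

### 1.1. Concepts and notation

We identify $(x,y)$ with $z=x+iy$ and write $\mathbb H=\{y>0\}$. The letter $J$ denotes a compact interval, $t_+=\max\{t,0\}$, and $C^r$ is a Hölder space if $r\notin\mathbb N$. Two classical results will be used.

**Theorem 1.1** (Kellogg–Warschawski [Pom92, Theorems 3.5 and 3.6]). *For $0<\varepsilon<1$, a conformal map of the disk onto a $C^{1+\varepsilon}$ Jordan domain extends to a $C^{1+\varepsilon}$-diffeomorphism of the closures.*

**Theorem 1.2** (Ghisi–Gobbino [GG13]). *If $r>1$ and $f\in C^r(J)$ is real-valued, then $|f|^{1/r}$ is absolutely continuous. Its variation is bounded in terms of $r$, $J$ and $\|f\|_{C^r}$.*

## 2. Barron spaces and point singularities

### 2.1. Construction and building blocks

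For $D\subseteq\mathbb R^d$, the space $\mathcal B_\alpha(D)$ consists of the functions

$$f(x)=\int\sigma_\alpha(w\cdot x+b)\,d\mu(w,b),\qquad x\in D,$$

where $\mu$ is a finite signed measure on $\{|w|+|b|=1\}$. The norm is the least total variation of such a measure, which agrees with the norm in [VW24] by homogeneity. Complex and vector-valued functions are treated componentwise. We use the following facts freely.

- $\mathcal B_\alpha(D)$ is a Banach space. Its elements extend to $\mathbb R^d$ with the same norm, and affine substitutions are bounded operations.
- The unit ball is convex and, by weak\* compactness of measures, compact under pointwise convergence. Hence the triangle inequality holds for pointwise defined series and integrals.
- Locally, $\mathcal B_\alpha$ embeds into $C^\alpha$ for $\alpha\notin\mathbb N$ and into $C^{\alpha-1,1}$ for $\alpha\in\mathbb N$ [VW24, Theorems 2.6 and 2.7].
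- For $\rho>0$ and $x_0$ in bounded sets,

$$\big\|\rho^\alpha f\big((\cdot-x_0)/\rho\big)\big\|_{\mathcal B_\alpha(\mathbb R^d)}\lesssim\|f\|_{\mathcal B_\alpha(\mathbb R^d)}. \tag{2.1}$$

The next lemma uses the Radon and Fourier methods of [OWSS20, Bac17]. See [LW26] for related Besov embeddings.

**Lemma 2.1.** *Let $\beta>0$ and let $M>\beta+3$ be an integer.*

1. *Let $f\in C^M(\mathbb R^2)$ be supported in $B_\rho(z_0)$, with $\rho$ and $z_0$ in bounded sets. If $|\nabla^jf|\leq\rho^{\beta-j}$ for $j\leq M$, then $\|f\|_{\mathcal B_\beta(\mathbb R^2)}\lesssim1$.*
2. *If $\beta\notin\mathbb N$ and $h$ is positively $\beta$-homogeneous, then $\|h\|_{\mathcal B_\beta(\mathbb R^2)}\lesssim\|h\|_{C^M(S^1)}$.*

*Proof.* **Bumps.** By (2.1), we may take $\rho=1$ and $z_0=0$. Fourier inversion gives $f(z)=\int_{S^1}f_\omega(\omega\cdot z)\,d\omega$ with $\hat f_\omega(\xi)=|\xi|\hat f(\xi\omega)/4\pi$. Set

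$$\hat m_\omega=(i\xi)^{\beta+1}\hat f_\omega/\Gamma(\beta+1).$$

This function and its first $\lfloor\beta\rfloor+2$ derivatives are integrable, uniformly in $\omega$. Thus $\int|m_\omega(b)|(1+|b|)^\beta db\lesssim1$. Since $e^{-\eta t}\sigma_\beta(t)$ has Fourier transform $\Gamma(\beta+1)(\eta+i\xi)^{-\beta-1}$, dominated convergence as $\eta\downarrow0$ gives $f_\omega=\sigma_\beta*m_\omega$.

**Homogeneous functions.** We have

$$c_n:=\int_{-\pi/2}^{\pi/2}\cos^\beta\theta\,e^{-in\theta}d\theta=\frac{2^{-\beta}\pi\,\Gamma(\beta+1)}{\Gamma(1+\frac{\beta+n}2)\,\Gamma(1+\frac{\beta-n}2)}.$$

For $\beta\notin\mathbb N$, the reflection and Stirling formulas give $|c_n|\simeq(1+|n|)^{-\beta-1}$. Dividing the Fourier coefficients of $h|_{S^1}$ by $c_n$ yields $m\in L^2(S^1)$ with $h(z)=\int_{S^1}\sigma_\beta(\omega\cdot z)m(\omega)\,d\omega$ and the required bound. ∎

In particular, smooth functions of one or two variables are Barron on compact sets. For $\alpha>1$ and $f\in C^1(J)$, we also have

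$$f\in\mathcal B_\alpha(J)\iff f'\in\mathcal B_{\alpha-1}(J). \tag{2.2}$$

Indeed, one can differentiate or integrate each neuron, treating those with small $|w|$ as uniformly smooth functions on $J$.

**Lemma 2.2.** *Let $\beta\notin\mathbb N$ and $\chi\in C_c^\infty(-4,4)$. Then*

$$\|\chi f\|_{\mathcal B_\beta(\mathbb R)}+\sup_\xi|\xi|^{\beta+1}|\widehat{\chi f}(\xi)|\leq C_\chi\|f\|_{\mathcal B_\beta(\mathbb R)},$$

*where $C_\chi$ is controlled by finitely many derivatives of $\chi$. Moreover, $C_c^r(-4,4)\subset\mathcal B_\beta(\mathbb R)$ for $r>\beta+1$.*

*Proof.* The distributions $Y_\lambda=t_+^{\lambda-1}/\Gamma(\lambda)$ satisfy $Y_\lambda*Y_{\lambda'}=Y_{\lambda+\lambda'}$, and $Y_0$ is the Dirac mass. A bounded function $q$ supported in $[-4,4]$ therefore equals $Y_{\beta+1}*m$, where $m=Y_{-\beta-1}*q$. Here $m$ vanishes for $t<-4$, is $O(t^{-\beta-2})$ for $t>6$, and has Fourier transform $(i\xi)^{\beta+1}\hat q$. So it suffices to bound $m$ locally as a measure.

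If $q\in C^r$ with $r>\beta+1$, its fractional derivative $m$ is bounded. This proves the last claim and covers $q=\chi f$ for neurons $f$ without a kink in $[-5,5]$. Up to reflection, it remains to consider $q=\chi\,\sigma_\beta(\cdot-s)$ with $|s|\leq5$. Taylor expansion of $\chi$ at $s$ writes $q$ as a finite combination of the functions $Y_{\beta+1+k}(\cdot-s)$, $k\geq0$, plus a $C^r$-function supported in $[s,\infty)$. Hence $m$ is a point mass plus a locally bounded function. ∎

### 2.2. A local function class

Fix $\alpha>0$ and any integer $N\geq(\alpha+3)^2$. In this subsection, $\beta,\lambda\in(0,\alpha]$ are non-integers. The domain $\Omega\subset\mathbb R^2$ has $C^1$-boundary near $p\in\partial\Omega$, and $\delta$ is the distance to $\partial\Omega$. All statements concern a neighborhood of $p$ in $\Omega$, which we shrink as needed.

Call a function $F$ **$\beta$-negligible** if $\int|F|\,\delta^{N-\beta-2}<\infty$ near $p$. Write

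$$\langle F\rangle_r=\frac1r\int_{\{r\leq\delta\leq2r\}}|F|.$$

For $\eta>0$, summation over dyadic $r$ shows that

$$\langle F\rangle_r\lesssim r^{\beta+1-N+\eta}\quad\Longrightarrow\quad F\text{ is }\beta\text{-negligible}. \tag{2.3}$$

Also, $\delta(z)\leq|z-\zeta|$ for $\zeta\in\partial\Omega$, so

$$\sup_{\zeta\in\partial\Omega}\int|z-\zeta|^{\beta-N+\eta}\,\delta(z)^{N-\beta-2}\,dz<\infty\qquad(0<\eta\leq1). \tag{2.4}$$

**Definition 2.3.** A function $U$, smooth in $\Omega$ near $p$, belongs to $\mathcal W^\beta(\Omega,p)$ if $\nabla^N(U-S)$ is $\beta$-negligible for some *singular part*

$$S(z)=\int h_\omega(z-\zeta_\omega)\,d\nu(\omega).$$

Here $\nu$ is a finite measure, $\zeta_\omega\in\partial\Omega$, and the $h_\omega$ are positively $\beta$-homogeneous functions on $\mathbb R^2$ which form a bounded family in $C^\infty(S^1)$. The dependence on $\omega$ is measurable.

Terms with $\zeta_\omega$ away from $p$ are smooth near $p$ and can be discarded.

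**Lemma 2.4.** *Let $U\in\mathcal W^\beta(\Omega,p)$. If $\chi$ is smooth and supported sufficiently close to $p$, then $\chi U$ is in $\mathcal B_\beta$ on bounded subsets of $\Omega$. Furthermore,*

$$|\nabla^jU|\lesssim\delta^{-(j-\beta)_+}\quad(j\leq N-2),\qquad \langle\nabla^jU\rangle_r\lesssim r^{-(j-\beta-1)_+}\quad(j\leq N). \tag{2.5}$$

*Proof.* **Step 1. Singular part.** The bounds (2.5) for $S$ follow from $|\nabla^jh(z-\zeta)|\lesssim|z-\zeta|^{\beta-j}$. Next, write

$$\chi(z)h(z-\zeta)=\chi(\zeta)h(z-\zeta)+(\chi(z)-\chi(\zeta))h(z-\zeta).$$

Lemma 2.1(2) covers the first term. Split the second smoothly over the annuli $|z-\zeta|\simeq2^{-k}$. By Lemma 2.1(1), the pieces have norms $O(2^{-k})$.

**Step 2. Remainder.** Let $V=U-S$. Choose a small ball $B$ centered on the inner normal at $p$ such that, for $z\in\Omega$ close to $p$, the set $\operatorname{conv}(z,B)$ lies in $\Omega$ and

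$$\delta(z')\simeq\delta(z)+|z-z'|\qquad\text{for }z'\in\operatorname{conv}(z,B).$$

Average Taylor's formula against a function $\vartheta\in C_c^\infty(B)$ of integral one, as in [BS08, Section 4.2]. This gives a polynomial $Q$ with

$$V(z)=Q(z)+\sum_{|I|=N}\int k_I(z,z')\,\partial^IV(z')\,dz',\qquad k_I=\frac N{I!}(z-z')^I\int_1^\infty\vartheta(z+t(z'-z))\,t\,dt.$$

The kernels vanish unless $z'\in\operatorname{conv}(z,B)$, and $|\nabla_z^jk_I|\lesssim|z-z'|^{N-2-j}$.

For $z\in\Omega$ near $p$, the formula is unchanged if we multiply $k_I$ by $\chi_0((z-z')/\delta(z'))$, where $\chi_0\in C_c^\infty$ equals one on a large ball. After a further multiplication by $\chi(z)$, the kernel is a $C^{N-3}$-bump in $z$ of radius $O(\delta(z'))$. By Lemma 2.1(1), its Barron norm is $O(\delta(z')^{N-2-\beta})$. Since $\nabla^NV$ is negligible, $\chi V$ is Barron.

**Step 3. Derivatives of the remainder.** For $j\leq N-2$, we have on the support of $k_I$

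$$|\nabla_z^jk_I|\lesssim\delta(z')^{N-\beta-2}\,\delta(z)^{-(j-\beta)_+}.$$

For $j\leq N-1$, the quantity $\langle\nabla^j_zk_I(\cdot,z')\rangle_r$ vanishes unless $\delta(z')\gtrsim r$, and in that case it is

$$\lesssim\delta(z')^{N-1-j}\lesssim\delta(z')^{N-\beta-2}\,r^{-(j-\beta-1)_+}.$$

Integration against $|\nabla^NV(z')|$ proves (2.5) for $j<N$. The case $j=N$ follows directly from negligibility. ∎

In particular, $U$ is Hölder continuous up to the boundary. If $\Omega=\mathbb H$, its trace is in $\mathcal B_\beta$ near $p$. By (2.3) and (2.5), we also have $\mathcal W^\beta\subset\mathcal W^\lambda$ for $\lambda<\beta$.

**Lemma 2.5.** *If $U\in\mathcal W^\beta(\Omega,p)$ is vector-valued and $\Phi$ is smooth near $U(p)$, then $\Phi(U)\in\mathcal W^\beta(\Omega,p)$.*

*Proof.* The top order term of $\nabla^N\Phi(U)$ is $D\Phi(U)\nabla^NU$. By Hölder continuity and (2.4), it differs by a negligible function from

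$$\nabla^N\int D\Phi(U(\zeta_\omega))\,h_\omega(z-\zeta_\omega)\,d\nu.$$

Every other term is bounded by a multiple of $\prod_{i=1}^m|\nabla^{j_i}U|$, where $m\geq2$, $j_1\geq\dots\geq j_m\geq1$ and $\sum j_i=N$. Use the averaged bound in (2.5) for the first factor and the pointwise bound for the rest. By (2.3), it suffices to check that

$$\min\{j_1,\beta+1\}+\sum_{i\geq2}\min\{j_i,\beta\}>\beta+1.$$

This is clear if $j_1>\beta+1$. Otherwise $m>N/(\beta+1)>\beta+3$, and the left side is at least $1+(m-1)\min\{1,\beta\}>\beta+1$. ∎

Let $0<\varepsilon<1$. We call $X$ an **$\varepsilon$-chart** if it is a $C^{1+\varepsilon}$-diffeomorphism from a neighborhood of $p$ in $\overline\Omega$ onto a neighborhood of $p'=X(p)$ in $\overline{\Omega'}$, is smooth in $\Omega$, and satisfies $|\nabla^jX|\lesssim\delta^{1+\varepsilon-j}$ for $j\geq2$.

**Lemma 2.6.** *Let $X$ be an $\varepsilon$-chart and $U\in\mathcal W^\beta(\Omega',p')$. Assume that either*

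(a) *$\beta<\varepsilon$, or*

(b) *$\nabla X\in\mathcal W^\lambda(\Omega,p)$ for some $\lambda>\beta-1$.*

*Then $U\circ X\in\mathcal W^\beta(\Omega,p)$, with singular part $\int h_\omega\big(\nabla X(\tilde\zeta_\omega)(z-\tilde\zeta_\omega)\big)d\nu$, where $\tilde\zeta_\omega=X^{-1}(\zeta_\omega)$.*

*Proof.* The map $X$ preserves areas and boundary distances up to constants. The terms of $\nabla^N(U\circ X)$ have the form

$$T=(\nabla^mU)(X)\,[\nabla^{j_1}X,\dots,\nabla^{j_m}X],\qquad j_1\geq\dots\geq j_m\geq1,\quad\textstyle\sum j_i=N.$$

**Case 1: $m=N$.** The contribution of $U-S$ is negligible. In that of $S$, replace $\nabla X(z)$ by $\nabla X(\tilde\zeta_\omega)$, and $X(z)-\zeta_\omega$ by $\nabla X(\tilde\zeta_\omega)(z-\tilde\zeta_\omega)$. This gives the $N$-th derivative of the claimed singular part. The error in the integrand is $O(|z-\tilde\zeta_\omega|^{\beta-N+\varepsilon})$, so (2.4) applies.

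**Case 2: $\beta+1<m<N$.** Since $j_1\geq2$, we obtain $\langle T\rangle_r\lesssim r^{\beta+1-m}\,r^{m-N+\varepsilon}$, and (2.3) applies.

**Case 3: $m<\beta+1$.** Under (a), we have $m=1$ and $\langle T\rangle_r\lesssim r^{1+\varepsilon-N}$, which suffices. Under (b), note that $j_1\geq N/m>\lambda+2$, so $\langle\nabla^{j_1}X\rangle_r\lesssim r^{\lambda+2-j_1}$. Pointwise bounds on the other factors give

$$\langle T\rangle_r\lesssim r^{\lambda+2-j_1}\,r^{(m-1)-(N-j_1)}\,r^{-(m-\beta)_+}=r^{\lambda+\min\{m,\beta\}+1-N}.$$

Since $\lambda+\min\{m,\beta\}>\beta$, this term is negligible too. ∎

A **$\beta$-potential** is a function of the form $\int(z-s)^\beta d\nu(s)+A(z)$ on $\mathbb H$ near $0$, where $\nu$ is a complex measure on $[-1,1]$ and $A$ is holomorphic in a full neighborhood of $0$. On the sector $|\arg z-\pi/2|\leq3\pi/4$, the power $z^\beta$ agrees with a homogeneous function which is smooth on $\mathbb R^2\setminus\{0\}$. Hence $\beta$-potentials lie in $\mathcal W^\beta(\mathbb H,0)$.

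**Lemma 2.7.** *A real function $f$ which is in $\mathcal B_\beta$ near $0$ is locally the trace of the real part of a $\beta$-potential. Every holomorphic function on $\mathbb H$ near $0$ whose real part attains the boundary values $f$ continuously is a $\beta$-potential.*

*Proof.* As in [VW24, Theorem 3.1], we have on the real axis

$$\sigma_\beta(x)=\operatorname{Re}\big[(1+i\cot\pi\beta)z^\beta\big],\qquad\sigma_\beta(-x)=\operatorname{Re}\big[-iz^\beta/\sin\pi\beta\big].$$

Apply this to the neurons with a kink in $[-1,1]$. The other neurons extend to uniformly bounded holomorphic functions on the unit disk. This proves the first claim, and the second follows by Schwarz reflection. ∎

**Corollary 2.8.** *We have $\|fg\|_{\mathcal B_\beta(J)}\lesssim\|f\|_{\mathcal B_\beta(J)}\|g\|_{\mathcal B_\beta(J)}$.*

*Proof.* Lemmas 2.7, 2.5 and 2.4, together with a partition of unity, show that $fg\in\mathcal B_\beta(J)$. Multiplication is separately continuous by the closed graph theorem, hence bounded. ∎

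### 2.3. Composing with the activation in one dimension

Along a curve, a neuron takes the form $\sigma_\alpha(f(t))$. We need estimates which stay uniform when $f$ has many zeros or degenerate ones.

**Theorem 2.9.** *For $0<\alpha<1$ and real $f\in C^1(J)$,*

$$\|\sigma_\alpha(f)\|_{\mathcal B_\alpha(J)}\lesssim\|f\|_{C^1(J)}^\alpha+\operatorname{Var}_J|f'|^\alpha.$$

*Proof.* **Step 1. An identity.** Let $T>0$ be a random variable with density $v^{-\alpha}(1+v)^{-2}/B(1-\alpha,1+\alpha)$. Euler's integral

$$\int_0^1v^{-\alpha}(1-v)^\alpha(1+tv)^{-2}dv=B(1-\alpha,1+\alpha)(1+t)^{\alpha-1}$$

shows that $\mathbb E\,\sigma_\alpha(t-T)=t_+(1+t)^{\alpha-1}$. By scaling,

$$t_+(a+bt)^{\alpha-1}=b^{\alpha-1}\,\mathbb E\,\sigma_\alpha(t-aT/b)\qquad(a,b>0). \tag{2.6}$$

**Step 2. One monotone piece.** Assume that the variation is finite, and let $(c,d)$ be a component of $\{f>0,\ f'>0\}$ in the interior of $J$. Set

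$$R(t)=\int_{(c,d)\cap(-\infty,t)}(f^\alpha)',\qquad l_s(t)=f(s)+f'(s)(t-s).$$

The function $f'$ is continuous and of bounded variation on $[c,d]$, and $d_s\,l_s(t)=(t-s)\,df'(s)$. Also, $f'(d)=0$ unless $d$ is an endpoint of $J$. Integrating the differential of $l_s(t)^\alpha$ from $s=c$ to $s=\min\{t,d\}$ therefore gives, for $t\in J$,

$$R(t)=1_{\{t>c\}}\big(l_c(t)^\alpha-f(c)^\alpha\big)+\alpha\int_c^d(t-s)_+\,l_s(t)^{\alpha-1}\,df'(s).$$

By (2.6), the integrand has $\mathcal B_\alpha(J)$-norm $O(f'(s)^{\alpha-1})$, since neurons whose kink lies to the right of $J$ vanish on $J$. The integral thus has norm $O(\operatorname{Var}_{[c,d]}|f'|^\alpha)$.

If $c,d$ are interior points of $J$, then $f(c)f'(c)=0$. The first term then equals $f'(c)^\alpha\sigma_\alpha(t-c)$ and obeys the same bound. For the at most two remaining components, it has norm $O(\|f\|_{C^1}^\alpha)$.

**Step 3. Summation.** By reflection, the same bounds hold for the components of $\{f>0,\ f'<0\}$. The norms of all functions $R$ are therefore summable, and in particular $(f^\alpha)'$ is integrable on $\{f>0\}$. Letting $\eta\downarrow0$ in $\max\{f,\eta\}^\alpha$ shows that $\sigma_\alpha(f)$ is absolutely continuous. It equals its initial value plus the sum of the functions $R$. ∎

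**Theorem 2.10.** *For non-integer $\alpha>1$ and real $f$,*

$$\|\sigma_\alpha(f)\|_{\mathcal B_\alpha(J)}\lesssim\|f\|_{\mathcal B_\alpha(J)}^\alpha.$$

This is an endpoint counterpart to estimates for $f\mapsto|f|^\alpha$ in Besov spaces [Kat03]. The proof, given in Appendix A, uses the following estimate.

**Lemma 2.11.** *Let $\alpha>1$, $\kappa=\min\{\alpha,2\}-2$ and $d\leq2$. Let $f$ be represented by $\mu$, and set $e(z)=f(z_0+\rho z)-f(z_0)-\rho\nabla f(z_0)\cdot z$. For $0<\rho\leq1$ and bounded $z_0$,*

$$\|e\|_{\mathcal B_\alpha([-4,4]^d)}\lesssim\rho^2\int|w|^2\big(\rho|w|+|w\cdot z_0+b|\big)^{\alpha-2}d|\mu|\lesssim\rho^{2+\kappa}\|\mu\|.$$

*Proof.* Consider one neuron and put $a=w\cdot z_0+b$. If $|a|\leq10\rho|w|$, the rescaled neuron and its affine Taylor polynomial have norms $O((\rho|w|)^\alpha)$. Otherwise $e$ is smooth on $[-5,5]^d$, and each of its $C^M$-norms is $O(\rho^2|w|^2|a|^{\alpha-2})$. ∎

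**Corollary 2.12** (Implicit functions). *Let $\alpha>1$ be a non-integer and $G\in\mathcal B_\alpha(\mathbb R^2)$ with $G(0)=0$ and $\partial_yG(0)\neq0$. Near $0$, the zero set of $G$ is the graph of a $\mathcal B_\alpha$-function of $x$.*

*Proof.* After a shear and a normalization, $\nabla G(0)=(0,1)$. By Lemma 2.11, we can write $G(\rho z)/\rho=y-E(z)$, where $\|E\|_{\mathcal B_\alpha([-1,1]^2)}\to0$ as $\rho\to0$. For small $\rho$, Theorem 2.10 shows that $\gamma\mapsto E(\cdot,\gamma(\cdot))$ maps the unit ball of $\mathcal B_\alpha([-1,1])$ into itself. This map is a contraction in the uniform norm, in which the ball is complete. Since $y-E$ increases strictly in $y$, the graph of the fixed point is the whole zero set in the square. ∎

## 3. The Dirichlet problem on planar domains

From now on, $\Omega\subset\mathbb R^2$ is a bounded domain. It need not be simply connected.

### 3.1. Straightening the boundary

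Let $\alpha\notin\mathbb N$. To prove that a harmonic function $u$ is in $\mathcal B_\alpha(\Omega)$, it suffices to show that $u\in\mathcal W^\alpha(\Omega,p)$ for every $p\in\partial\Omega$. A partition of unity then splits $u$ into finitely many pieces covered by Lemma 2.4 and one piece in $C_c^\infty(\Omega)$.

Suppose that $\Omega=\{y>\gamma(x)\}$ near $p=0$, with $\gamma\in C^{1+\varepsilon}$. Apply Theorem 1.1 to a Jordan subdomain which agrees with $\Omega$ near $0$. We obtain a conformal map $\varphi$ from $\mathbb H$ to $\Omega$ near $0$, with $\varphi(0)=0$. Put

$$\psi=\varphi^{-1},\qquad X(z)=\operatorname{Re}\varphi(z)+i\operatorname{Im}z.$$

The Jacobian determinant of $X$ is $\operatorname{Re}\varphi'$, which is positive near $0$. By Cauchy's estimates, $\psi:\Omega\to\mathbb H$ and $X:\mathbb H\to\mathbb H$ are $\varepsilon$-charts near $0$. For real $t$,

$$\varphi(t)=X(t)+i\gamma(X(t)),\qquad\operatorname{Im}\log\varphi'(t)=\arctan\gamma'(X(t)). \tag{3.1}$$

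### 3.2. Small fractional powers: $0<\alpha<1$

Let $\tau$ be the unit tangent to $\partial\Omega$, and define

$$V_\alpha(\Omega)=\sup_{|w|=1}\operatorname{Var}_{\partial\Omega}|w\cdot\tau|^\alpha.$$

**Theorem 3.1.** *Let $0<\alpha<1$. If $\partial\Omega\in C^r$ for some $r>1+\alpha$ and $V_\alpha(\Omega)<\infty$, then $\Omega$ is $\alpha$-regular. This includes all domains of class $C^{1+1/\alpha}$ and all convex domains of class $C^r$ with $r>1+\alpha$.*

*Proof.* Use the setting of Section 3.1 with $\alpha<\varepsilon<1$. The function $f(x)=w_1x+w_2\gamma(x)+b$ has derivative $(w\cdot\tau)\sqrt{1+\gamma'^2}$. Finiteness of $V_\alpha$ implies that $\tau$, and hence $\gamma'$, has bounded variation. Thus $\operatorname{Var}|f'|^\alpha$ is bounded uniformly over $|w|+|b|=1$. By Theorem 2.9, $g(x,\gamma(x))$ is in $\mathcal B_\alpha$ near $0$.

Lemma 2.7 extends this function to some $U\in\mathcal W^\alpha(\mathbb H,0)$. By Lemma 2.6(a), $U\circ X\in\mathcal W^\alpha(\mathbb H,0)$, so its trace $g\circ\varphi$ is in $\mathcal B_\alpha$ near $0$. The harmonic function $u\circ\varphi$ has the same trace, and is therefore the real part of an $\alpha$-potential. Lemma 2.6(a), applied to $\psi$, gives $u\in\mathcal W^\alpha(\Omega,0)$.

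For convex domains, $V_\alpha\leq4$ because the tangent turns monotonically. For domains of class $C^{1+1/\alpha}$, apply Theorem 1.2 to $w\cdot\tau\in C^{1/\alpha}$. ∎

**Theorem 3.2.** *Let $0<\alpha<1$ and $1\leq r<1+1/\alpha$. There is a Jordan domain of class $C^r$, smooth except at one point, on which the harmonic extension of the single neuron $\sigma_\alpha(-y)$ is not in $\mathcal B_\alpha$.*

*Proof.* **Step 1. The domain.** Fix $q$ with $r<q<1+1/\alpha$. Choose smooth cut-offs $0\leq\chi_j\leq1$ with disjoint supports in $(0,1)$, accumulating only at $0$, such that $\chi_j=1$ on an interval $|x-x_j|\leq4d_j$. Set

$$\gamma(x)=\sum_jn_j^{-q}\chi_j(x)\sin(n_jx). \tag{3.2}$$

If the $n_j$ are large enough, then $\gamma\in C^r$ and $|\gamma|\leq1/2$. Let $\Omega$ agree with $\{y>\gamma(x)\}$ in $(-1,2)\times(-1,1)$, and close the boundary smoothly within $\{y\geq0\}$. The solution with $g=\sigma_\alpha(-y)$ satisfies $0\leq u\leq1$.

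Fix $j$ and write $n=n_j$ and $A=n^{-q}$. The constants below may depend on $j$, but not on any of the frequencies $n_i$.

**Step 2. Comparison with a periodic solution.** Let

$$P(x,y)=\sum_{k\in\mathbb Z}p_ke^{ikx-|k|y}$$

be the bounded harmonic extension of $\sigma_\alpha(-\sin x)$ to $\mathbb H$. It is $\alpha$-Hölder continuous, and $p_1\neq0$. Put $v=u-A^\alpha P(nx,n(y+A))$. Then $|v|\leq1$, and $|v|\lesssim A^\alpha(nA)^\alpha$ on the graph over $|x-x_j|\leq4d_j$.

Consider the upper half-disk with center $(x_j,-A)$ and radius $4d_j$. Using the harmonic measure of its circular arc as a barrier, we obtain

$$|v(x,2A)|\lesssim A^\alpha(nA)^\alpha+A=o(A^\alpha)\qquad(|x-x_j|\leq2d_j,\ n\to\infty).$$

In the half-disk above this last segment, $v$ is therefore the sum of a function of size $o(A^\alpha)$ and a bounded harmonic function which vanishes on the segment. By reflection, the derivatives of the latter are bounded independently of $n$ away from the circular arc.

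**Step 3. A Fourier coefficient.** Fix a smooth $\vartheta_j\geq0$ of integral one, supported in $|x-x_j|<d_j$. Integration by parts gives

$$\int v(x,1/n)\,\vartheta_j(x)e^{-inx}dx=o(A^\alpha)+O(n^{-2})=o(A^\alpha),$$

since $q\alpha<2$. The series for $P$ now yields

$$\int u(x,1/n)\,\vartheta_j(x)e^{-inx}dx=n^{-q\alpha}\big(p_1e^{-1}+o(1)\big).$$

By Lemma 2.2, the modulus of the left side is at most $C_j\|u\|_{\mathcal B_\alpha(\Omega)}\,n^{-1-\alpha}$. Since $q\alpha<1+\alpha$, a sufficiently large $n_j$ forces $\|u\|_{\mathcal B_\alpha(\Omega)}\geq j$. We make this choice for every $j$. ∎

### 3.3. Large fractional powers: $\alpha>1$

**Theorem 3.3.** *Let $\alpha>1$ be a non-integer and let $\partial\Omega$ be of class $C^1$. The following are equivalent.*

1. *$\Omega$ is $\alpha$-regular.*
2. *The solution of $-\Delta v=1$ with zero boundary values lies in $\mathcal B_\alpha(\Omega)$.*
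3. *Some $G\in\mathcal B_\alpha(\mathbb R^2)$ satisfies $G=0$ and $\nabla G\neq0$ on $\partial\Omega$.*
4. *Near each point, after a rigid motion, $\partial\Omega$ is the graph of a $\mathcal B_\alpha$-function.*

*Proof.* Let $\varepsilon=\min\{\alpha-1,1/2\}$.

**Step 1. Necessity.** The function $v+|z|^2/4$ is harmonic with boundary values $|z|^2/4$, so (1) implies (2).

Assume (2), and let $G\in C^{1+\varepsilon}$ be a Barron extension of $v$. At each $p\in\partial\Omega$, the domain contains a small sector of opening $\pi/(1+\varepsilon/2)$ whose closure meets $\partial\Omega$ only at the vertex $p$. Compare the positive superharmonic function $v$ with the positive homogeneous harmonic function vanishing on the sides of this sector. This gives $v(z)\geq c|z-p|^{1+\varepsilon/2}$ on its axis. Hence $\nabla G(p)\neq0$, which proves (3).

Corollary 2.12 shows that (3) implies (4). It remains to deduce (1) from (4), for which we use the setting of Section 3.1 with $\gamma\in\mathcal B_\alpha$.

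**Step 2. Regularity of the conformal map.** Choose non-integers

$$0<\beta_0<\dots<\beta_k=\alpha-1,\qquad\beta_0<\varepsilon,\quad\beta_{j+1}<\beta_j+1.$$

By (2.2) and Lemmas 2.7 and 2.5, $\arctan\gamma'$ is the trace of some $\Theta\in\mathcal W^{\alpha-1}(\mathbb H,0)$. Lemma 2.6(a) gives $\Theta\circ X\in\mathcal W^{\beta_0}$.

Suppose that $\Theta\circ X\in\mathcal W^{\beta_j}$. By (3.1), the trace of $\operatorname{Im}\log\varphi'$ is in $\mathcal B_{\beta_j}$ near $0$. Thus $\log\varphi'$ is a $\beta_j$-potential, and Lemma 2.5 shows that $\varphi'$, $1/\varphi'$ and $\nabla X$ lie in $\mathcal W^{\beta_j}$. If $j<k$, Lemma 2.6(b) then gives $\Theta\circ X\in\mathcal W^{\beta_{j+1}}$. By induction,

$$\varphi',\ 1/\varphi'\in\mathcal W^{\alpha-1}(\mathbb H,0).$$

In particular, $\varphi|_{\mathbb R}$ is in $\mathcal B_\alpha$ near $0$ by (2.2). Applying Lemma 2.6 along the same sequence of exponents to the identity $\psi'=(1/\varphi')\circ\psi$, we also get $\psi'\in\mathcal W^{\alpha-1}(\Omega,0)$.

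**Step 3. The solution in the half-plane.** Apply Theorem 2.10 to the functions $w\cdot\varphi(t)+b$ and integrate over the neurons of $g$. This shows that $g\circ\varphi$ is in $\mathcal B_\alpha$ near $0$. By Lemma 2.7, $u\circ\varphi=\operatorname{Re}H$ for an $\alpha$-potential $H$.

The derivative $H'$ is an $(\alpha-1)$-potential. By Lemma 2.5, the holomorphic function $H'/\varphi'$ lies in $\mathcal W^{\alpha-1}(\mathbb H,0)$. By Lemmas 2.4 and 2.7, it is itself an $(\alpha-1)$-potential. Denote its measure by $\nu$, which we may take to be supported close to $0$.

**Step 4. Return to the domain.** Let $F=H\circ\psi$, so that $u=\operatorname{Re}F$ and $F'=(H'/\varphi')\circ\psi$. With $\zeta_s=\varphi(s)$, define

$$S(z)=\int\frac{\big(\psi'(\zeta_s)(z-\zeta_s)\big)^\alpha}{\alpha\,\psi'(\zeta_s)}\,d\nu(s).$$

For $z\in\Omega$ near $0$, the number $\psi'(\zeta_s)(z-\zeta_s)$ differs from $\psi(z)-s\in\mathbb H$ by a small relative error. It therefore lies in the sector used to define potentials. Thus $S$ is holomorphic and is an admissible singular part of degree $\alpha$.

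Lemma 2.6(b), with $\beta=\lambda=\alpha-1$, shows that $\nabla^N(F'-S')$ is $(\alpha-1)$-negligible. Equivalently,

$$\int|\nabla^{N+1}(F-S)|\,\delta^{(N+1)-\alpha-2}<\infty$$

near $0$. Hence $u\in\mathcal W^\alpha(\Omega,0)$ with $N+1$ in place of $N$. Since Lemma 2.4 holds for this choice too, $u\in\mathcal B_\alpha(\Omega)$. ∎

### 3.4. Integer powers

A blow-up transfers the logarithmic obstruction of [VW24] to curved boundaries.

**Theorem 3.4.** *For $k\in\mathbb N$, no bounded planar $C^1$-domain is $k$-regular.*

*Proof.* Suppose that $\Omega$ is $k$-regular. If $k\geq2$, Step 1 above provides a $C^{k-1,1}$-function which vanishes on $\partial\Omega$ with non-zero gradient. By the implicit function theorem and Rademacher's theorem, a regular parametrization $\zeta(t)$ of the boundary has a Taylor expansion of order $k$ at some point. This also holds for $k=1$. We may assume that the point is $\zeta(0)=0$ and that $\zeta'(0)=(1,0)$.

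Let $u$ be a Barron extension of the solution with $g=\sigma_k(x)$. Its Taylor polynomial $Q$ of degree $k-1$ at $0$ is harmonic. The functions $\rho^{-k}(u-Q)(\rho z)$ are locally uniformly Lipschitz. Along a sequence $\rho\to0$, they converge to a function $u_*$ which is harmonic in $\mathbb H$ and satisfies $|u_*|\lesssim|z|^k$.

The function $Q(\zeta(t))$ is $O(|t|^k)$ and has an expansion of order $k$, so it equals $ct^k+o(|t|^k)$. Hence $u_*(x,0)=\sigma_k(x)-cx^k$. By [VW24, Theorem 3.1],

$$u_k=\Big(\frac12+\frac1\pi\arctan\frac xy\Big)\operatorname{Re}z^k-\frac1\pi\log|z|\operatorname{Im}z^k$$

is harmonic with trace $\sigma_k(x)$. Odd reflection and Liouville's theorem show that $u_*+c\operatorname{Re}z^k-u_k$ is a polynomial. Thus $\log|z|\operatorname{Im}z^k$ differs from a polynomial by $O(|z|^k)$, which is impossible. ∎

### 3.5. Consequences

**Corollary 3.5.** *Let $\alpha>0$ be a non-integer and $r_*=1+\max\{\alpha,1/\alpha\}$. If $r>r_*$, every bounded planar $C^r$-domain is $\alpha$-regular. If $1\leq r<r_*$, some such domain is not.*

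*Proof.* For $\alpha<1$, use Theorems 3.1 and 3.2. For $\alpha>1$, the positive statement follows from Lemma 2.2 and Theorem 3.3.

For the negative statement, take the domain given by (3.2) with $r<q<1+\alpha$. Then $|\widehat{\vartheta_j\gamma}(n_j)|\simeq n_j^{-q}$ for large $n_j$. If the $n_j$ grow fast enough, Lemma 2.2 shows that $\gamma$ is not in $\mathcal B_\alpha$ near $0$. By Corollary 2.12, condition (3) of Theorem 3.3 fails. ∎

**Corollary 3.6** (Schauder estimate). *Let $\alpha>2$ be a non-integer and let $\partial\Omega$ be locally a $\mathcal B_\alpha$-graph. The solution of $-\Delta u=f$ with boundary values $g$ satisfies*

$$\|u\|_{\mathcal B_\alpha(\Omega)}\leq C\big(\|f\|_{\mathcal B_{\alpha-2}(\Omega)}+\|g\|_{\mathcal B_\alpha(\partial\Omega)}\big).$$

*Proof.* Integrate each neuron of $f$ twice along its direction, as in (2.2). This gives $U$ with $-\Delta U=f$ and $\|U\|_{\mathcal B_\alpha(\Omega)}\lesssim\|f\|_{\mathcal B_{\alpha-2}(\Omega)}$. Apply Theorem 3.3 to $u-U$. ∎

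## 4. Open questions and limitations

For $0<\alpha<1$, we have found the optimal Hölder class, but not a condition which is both necessary and sufficient for an individual domain. We also do not know whether every bounded convex domain is $\alpha$-regular in this range. Our proof does not cover corners, where conformal maps change the degree of a singularity.

The constants in our estimates for (1.1) come from the closed graph theorem and are not explicit. Their dependence on the Barron norm of the boundary would matter in shape optimization, where the domain is trained together with the solution.

Finally, the argument is two-dimensional. In higher dimensions, the kink of a neuron generally meets the boundary in a curved set, and point singularities no longer describe the solution.

## Appendix A. Proof of Theorem 2.10

Recall that $\kappa=\min\{\alpha,2\}-2\in(-1,0]$.

**Step 1. Almost affine functions.** We claim that there are $\eta,C>0$ such that

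$$|a|+|b|=1,\quad\|e\|_{\mathcal B_\alpha([-4,4])}\leq\eta\quad\Longrightarrow\quad\|\sigma_\alpha(a+bs+e(s))\|_{\mathcal B_\alpha([-1/8,1/8])}\leq C. \tag{A.1}$$

By Corollary 2.8 and the binomial series, $\|(1+h)^\alpha-1\|\lesssim\|h\|$ for small $h$ in the Barron space of any fixed interval.

If $|a|\geq1/4$, then $|a+bs|\geq1/8$ on $[-1/8,1/8]$. The function in (A.1) is either zero or $(a+bs)^\alpha\big(1+e/(a+bs)\big)^\alpha$, and the claim follows.

If $|a|<1/4$, then $a+bs+e(s)$ has a zero $s_0\in[-1/2,1/2]$. After translating this zero to the origin and possibly reflecting, the function becomes $b_0s+e_0(s)$, with $1/2\leq b_0\leq2$ and $e_0(0)=e_0'(0)=0$. It has the sign of $s$ on $[-2,2]$. Choose $\vartheta\in C_c^\infty(1/2,2)$ with $\sum_{j\geq0}\vartheta(2^js)=1$ on $(0,1]$. On $[-1,1]$ we then have

$$\sigma_\alpha(b_0s+e_0(s))=\sigma_\alpha(b_0s)+\sum_{j\geq0}2^{-j\alpha}q_j(2^js),$$

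where

$$q_j(s)=\vartheta(s)(b_0s)^\alpha\Big[\Big(1+\frac{2^je_0(2^{-j}s)}{b_0s}\Big)^\alpha-1\Big].$$

Lemma 2.11, the binomial estimate on $[1/2,2]$ and Lemma 2.2 give $\|q_j\|_{\mathcal B_\alpha(\mathbb R)}\lesssim\eta\,2^{-j(1+\kappa)}$. Summation using (2.1) proves (A.1).

**Step 2. A local length scale.** By homogeneity, assume that $f$ is represented by a measure $\mu$ of total variation one. Let $\nu$ be the image of $|\mu|$, restricted to $\{w\neq0\}$, under $(w,b)\mapsto-b/w$. Set

$$W(t,\rho)=1+\int(\rho+|t-s|)^\kappa d\nu(s),\qquad D(t,\rho)=\frac{|f(t)|}\rho+|f'(t)|.$$

For $t\in J$ and $\rho\leq1$, Lemma 2.11 bounds the norm of the affine Taylor remainder of $f(t+\rho\,\cdot)$ by $C\rho^2W(t,\rho)$.

Let $O=\{t\in J:(f(t),f'(t))\neq(0,0)\}$. For $t\in O$, the ratio $R=\rho W/D$ is continuous in $\rho$ and satisfies

$$R(t,\lambda\rho)\geq\lambda^{1+\kappa}R(t,\rho)\qquad(\lambda\geq1). \tag{A.2}$$

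We can thus define $\rho(t)$ by $R(t,\rho(t))=1/K$, for a large constant $K$. Since $R(t,1)\gtrsim1$, we have $\rho(t)\leq1$. With $\rho=\rho(t)$,

$$f(t+\rho s)=\rho D(t,\rho)\,\big(a+bs+e(s)\big),\qquad|a|+|b|=1,\quad\|e\|_{\mathcal B_\alpha([-4,4])}\lesssim1/K. \tag{A.3}$$

Fix $K$, independently of $f$, so large that (A.1) applies and $e$ is small in $C^1$.

If $t'\in O$ and $|t'-t|\leq\rho$, then (A.3) gives $D(t',\rho)\simeq D(t,\rho)$, and clearly $W(t',\rho)\simeq W(t,\rho)$. By (A.2), it follows that $\rho(t')\simeq\rho(t)$.

**Step 3. Summation.** For a small constant $c>0$, choose a maximal family of points $t_i\in O$ such that the intervals $I_i=(t_i-c\rho_i,t_i+c\rho_i)$ are disjoint, where $\rho_i=\rho(t_i)$. By the last observation in Step 2, the concentric intervals of radii $\rho_i/16$ cover $O$. Those of radii $\rho_i/8$ have bounded overlap, and intersecting ones have comparable lengths.

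There are therefore smooth functions $\chi_i$, supported in the latter intervals, with $\sum\chi_i=1$ on $O$ and $|\chi_i^{(j)}|\lesssim_j\rho_i^{-j}$. Since $f=0$ on $J\setminus O$, we have $\sigma_\alpha(f)=\sum_i\chi_i\sigma_\alpha(f)$ on $J$.

By (A.1), (A.3), Lemma 2.2 and (2.1),

$$\|\chi_i\sigma_\alpha(f)\|_{\mathcal B_\alpha(J)}\lesssim D(t_i,\rho_i)^\alpha=\big(K\rho_iW(t_i,\rho_i)\big)^\alpha\lesssim\Big(\int_{I_i}W(t,0)\,dt\Big)^\alpha.$$

The last inequality uses $\kappa\leq0$. As $\kappa>-1$, the integral of $W(\cdot,0)$ over a fixed bounded interval is bounded independently of $\nu$. The $I_i$ are disjoint and $\alpha>1$, so the sum over $i$ is bounded. ∎

## References

[Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.* 18(19):1–53, 2017.

[Bon81] J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* 14:209–246, 1981.

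[BS08] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Third edition, Springer, 2008.

[CH25] Z. Chen and L. Huang. Barron space representations for elliptic PDEs with homogeneous boundary conditions. arXiv:2508.07559, 2025.

[CLL21] Z. Chen, J. Lu and Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. *NeurIPS* 34:6454–6465, 2021.

[CPV23] A. Caragea, P. Petersen and F. Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. *Ann. Appl. Probab.* 33:3039–3079, 2023.

[EW20] W. E and S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. arXiv:2012.01484, 2020.

[EW22] W. E and S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. *Calc. Var. Partial Differential Equations* 61:46, 2022.

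[GG13] M. Ghisi and M. Gobbino. Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* (5) 12:1001–1021, 2013.

[HM06] R. A. Hibschweiler and T. H. MacGregor. *Fractional Cauchy Transforms*. Chapman & Hall/CRC, 2006.

[Kat03] D. Kateb. On the boundedness of the mapping $f\mapsto|f|^\mu$, $\mu>1$, on Besov spaces. *Math. Nachr.* 248/249:110–128, 2003.

[LW26] Y. Li and Y. Wang. Sharp embeddings between quasi-Banach Besov spaces and shallow ReLU variation spaces. arXiv:2609.00680, 2026.

[OWSS20] G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

[Pom92] Ch. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

[VW24] M. Vaishampayan and S. Wojtowytsch. Solving the Poisson equation with Dirichlet data by shallow ReLU$^\alpha$-networks: A regularity and approximation perspective. arXiv:2412.07728, 2024.

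[Woj26] S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100, 2026.
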